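# The Price of Expiry: Tight Space Bounds for Sliding-Window Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Kernel Density Estimation (A-KDE) asks for the average similarity between a query and the items of a stream. Danait, Das and Bhore proposed a sliding-window sketch for kernels given by locality sensitive hashing (LSH). It spends $O(\epsilon^{-1}\log^2N)$ bits on every counter to handle a window of length $N$. We determine how much expiry really costs.

For $d$-bit items and additive error $d^{-O(1)}\le\epsilon\le d^{-1/2}$, the optimal sliding-window memory, in the worst case over LSH kernels, is
$$\Theta\!\left(\frac{\sqrt d}{\epsilon}\,\log\Big(2+\frac1{\epsilon^2d}\Big)\right)\text{ bits}.$$
Without expiry it is $\Theta(\sqrt d/\epsilon)$. Expiry therefore costs exactly one logarithmic factor, which does not depend on $N$. The lower bound applies to arbitrary randomized algorithms, already for the angular kernel on a suitable set of $2^d$ vectors. For exponentially small $\epsilon$, the cost grows to a factor $\Omega(\sqrt d)$. We also obtain matching bounds for relative error.

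## 1 Introduction

A summary of a data stream often has to forget. When only the latest $N$ items matter, a sketch must remove the contribution of old items that it no longer stores. We study how much memory this takes for kernel density estimation.

**Approximate Kernel Density Estimation (A-KDE):** The density of items $x_1,\dots,x_N$ at a query $q$ is $\frac1N\sum_ik(x_i,q)$, where $k$ is a kernel. For LSH kernels, the RACE sketch [CS20] estimates it to additive error $\epsilon$ with $O(\epsilon^{-2})$ counters. Discrepancy methods store items instead [PT20, KL19]. For a fixed query they need $\tilde O(1/\epsilon)$ items (see [CF+26]), hence $\tilde O(d/\epsilon)$ bits when each item has $d$ bits.

**Sliding Window:** Danait, Das and Bhore [DDB25] adapt RACE to windows by replacing each counter with an exponential histogram [DGIM02]. They give no lower bound for A-KDE. The lower bound of [DGIM02] concerns relative error for very small counts. It does not say whether the overhead is needed for additive error, or at queries of non-negligible density.

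> *How much more memory does A-KDE need when items expire?*

### 1.1 Problem Definitions

Items and queries come from a known universe $\mathcal U$ of size at most $2^d$, with a known LSH kernel $k$. The items may be names of vectors in a space of any dimension. Memory is the worst-case number of bits kept between updates. An algorithm may read the current time and a random string for free, so hash functions are not charged. The stream and the query are independent of this string.

**Problem 1.1 (Sliding-Window A-KDE).** At any time $T\ge N$, given $q$, estimate $\frac1N\sum_{i=T-N+1}^Tk(x_i,q)$ to within $\pm\epsilon$ with probability at least $2/3$.

**Problem 1.2 (Insertion-Only A-KDE).** Do the same at time $T=N$ only, before anything has expired.

We write $\mathrm{SW}$ and $\mathrm{INS}$ for the optimal memory of these problems, maximized over universes and kernels. Throughout,
$$\Lambda=\log_2\big(2+1/(\epsilon^2d)\big).$$

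### 1.2 Our Contributions

Let $d$ be large, let $\epsilon$ be at most a small constant, let $N\ge1/\epsilon$, and fix any $C>1$. Theorems 3.2, 3.8, 3.9, 4.1 and 4.2 give the following bounds.

| Error | $\mathrm{INS}$ | $\mathrm{SW}$ |
|---|---|---|
| $\epsilon\ge d^{-1/2}$ | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| $d^{-C}\le\epsilon\le d^{-1/2}$ | $\Theta(\sqrt d/\epsilon)$ | $\Theta(\Lambda\sqrt d/\epsilon)$ |
| $2^{-d/4}\le\epsilon\le d^{-C}$ | $\Theta(\sqrt d/\epsilon)$ | $\Omega\big((\log d+\sqrt\Lambda)\sqrt d/\epsilon\big)$ and $O(\Lambda\sqrt d/\epsilon)$ |

The main result is the sliding-window bound in the second row. In the third row our bounds do not match. The insertion-only column is the baseline for the separation.

#### 1.2.1 Our contributions to lower bounds

To our knowledge, no earlier lower bound separates the two problems. The logarithm comes from the Hilbert matrix, which has bounded norm although its triangular part does not [KP70]. Factorization norms of the prefix-sum matrix show related logarithmic growth [MNT20, LMW26], but such norm bounds do not by themselves constrain arbitrary sketches.

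An arbitrary sketch has two further options. It may store some items exactly, and it may use the query as side information to decode its memory. We counter the first by adding noise at every time scale. We counter the second by conditioning on noisy observations of the data, a method taken from the study of correlated measures [Mon08, RT12, Eld20].

#### 1.2.2 Our contributions to sketches

Our sketches keep a small sample and use RACE-type counters only for the difference between the data and the sample. This correction is the debiasing estimator of Gopalan et al. [GM+25], with the hash function in the role of the second player's input. We combine it with dyadic intervals, as is customary for windows [AM04], and with a rounding step that leaves $O(1)$ bits per counter on average. We do not optimize running time.

## 2 Preliminaries

### 2.1 Locality Sensitive Hashing

An LSH kernel has the form $k(x,y)=\Pr_h[h(x)=h(y)]$ for a random function $h$. Composing $h$ with independent random signs on its range gives a *sign hash* $f:\mathcal U\to\{\pm1\}$ with
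$$\mathbb E\,f(x)f(y)=k(x,y).$$
On $\{\pm1\}^D$, with $u=\langle x,y\rangle/D$, bit sampling has kernel $(1+u)/2$. Angular LSH [Cha02] has kernel $\frac12+\frac1\pi\arcsin u$, where $u$ is the cosine of the angle.

In upper bounds we may assume that $N$ is divisible by any given integer, by repeating every item that many times. In lower bounds we may assume any constant failure probability, by taking the median of $O(1)$ independent copies.

### 2.2 Information and Uniform Convergence

Information is measured in nats. For $v\in[-1,1]^D$, let $\Pi(v)$ be the product distribution on $\{\pm1\}^D$ with mean $v$. We use the following standard facts.

- **(F1)** Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If an event has probability $p$ under $P$ and $p_0$ under $Q$, then $\mathrm{KL}(P\|Q)\ge p\ln(1/p_0)-\ln2$. For independent $X_i$, we have $\sum_iI(X_i;M)\le I((X_i)_i;M)$.
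- **(F2)** If $\|v'\|_\infty\le\frac12$, then $\mathrm{KL}(\Pi(v)\|\Pi(v'))\le2\|v-v'\|^2$. This follows from $\mathrm{KL}\le\chi^2$ in each coordinate.
- **(F3)** Hilbert's inequality states that the matrix $\big(1/(i-t-\frac12)\big)_{t,i\in\mathbb Z}$ has operator norm $\pi$ on $\ell_2$.
- **(F4)** For $n$ i.i.d. points in $\mathbb R^D$, the largest difference between the empirical and true measures of a half-space has expectation $O(\sqrt{D/n})$.
- **(F5)** Let $\mathcal F$ be the convex hull of $T$ functions with values in $[-R,R]$. For $n$ i.i.d. points, the largest difference over $\phi\in\mathcal F$ between the empirical and true means of $|\phi|$ has expectation $O(R\sqrt{\log(2T)/n})$.

Fact (F4) is the VC inequality. Fact (F5) combines symmetrization, contraction and the finite-class bound for Rademacher averages. See [BBL05, §3] for both.

## 3 Sliding-Window Approximate Kernel Density Estimation

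### 3.1 The Algorithm

The parameters are integers $s=2^\ell$ and $b$. Cut the stream into *blocks* of $w=N/s$ items, and cut each block into $b$ equal *cells*. A *level-$j$ interval*, for $0\le j\le\ell$, is an aligned run of $2^j$ blocks. All random choices below are independent. Sample positions are read from the random string, so a sampled item is recognized when it arrives.

**Algorithm 1.** *Updates:*

1. For every block $i$, store a uniformly random item $z_i$ of the block.
2. For every cell, store the bit $f(y)$, where $f$ is a fresh sign hash and $y$ is a uniformly random item of the cell.
3. For every level-$j$ interval $I$, maintain $b2^j$ counters
$$C_r=\sum_{i\in I}\big(f_r(y_{r,i})-f_r(z_i)\big).$$
Each counter has its own sign hash $f_r$ and its own uniformly random item $y_{r,i}$ from each block $i$.
4. When $I$ ends, let $\Delta_I$ be the least positive integer whose square is at least the average of the $C_r^2$. Round each $C_r$, randomly and without bias, to an adjacent multiple $\tilde C_r$ of $\Delta_I$. Keep only $\Delta_I$ and the integers $\tilde C_r/\Delta_I$, the latter in signed unary.
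5. Discard the record of a block, cell or interval when its first item expires.

*Query processing:* Partition the complete blocks of the window into at most $2(\ell+1)$ intervals. For each such interval $I$, of level $j$, compute
$$E_I=\sum_{i\in I}k(z_i,q)+\frac1{b2^j}\sum_r\tilde C_rf_r(q).$$
For each remaining complete cell, compute $f(y)f(q)/b$. Return the sum of all these terms divided by $s$.

### 3.2 Correctness

**Lemma 3.1.** Let $\mu_I=\frac1w\sum_xk(x,q)$, where $x$ ranges over the items in $I$. Given the samples $z=(z_i)$, the errors $E_I-\mu_I$ are independent and have mean zero. Moreover, $\mathbb E(E_I-\mu_I)^2\le4/b$.

*Proof.* Given $z$, the variables $C_rf_r(q)$ are independent with mean $\mu_I-\sum_{i\in I}k(z_i,q)$. Rounding is unbiased, and different intervals share no randomness other than $z$. This proves the first claim.

Given $f_r$, the counter $C_r$ has mean zero and is a sum of $2^{j+1}$ independent $\pm1$ variables. Thus $\mathbb EC_r^2\le2^{j+1}$, and the mean squared error before rounding is at most $2/b$. The rounding errors are conditionally independent and centered, with variance at most $\Delta_I^2/4$. Since $\mathbb E\Delta_I^2\le2\cdot2^{j+1}+2\le6\cdot2^j$, they add at most $3/(2b)$. ∎

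**Theorem 3.2.** For every LSH kernel and every $N$, Problem 1.1 can be solved with $O(\epsilon^{-2})$ bits. If $2^{-d}\le\epsilon\le d^{-1/2}$, it can be solved with $O(\Lambda\sqrt d/\epsilon)$ bits.

*Proof.* At most $b$ complete cells lie outside the complete blocks. Their estimates are independent and unbiased, with total variance at most $1/b$. At most two incomplete cells are ignored, which gives a bias of at most $2/b$. By Lemma 3.1, the output has mean squared error at most
$$\frac1{s^2}\Big(\frac{8(\ell+1)}b+\frac1b+\frac4{b^2}\Big)\le\frac{13(\ell+1)}{bs^2}.$$
With $b=\lceil52(\ell+1)/(\epsilon s)^2\rceil$, the query succeeds with probability at least $3/4$.

The samples use $O(sd)$ bits and the cells use $O(sb)$. A finished level-$j$ interval satisfies $\sum_r|\tilde C_r|/\Delta_I\le2b2^j$ by Cauchy–Schwarz, so finished intervals use $O(sb)$ bits per level. Each level has one unfinished interval, and these use $\sum_jO(b2^j(j+1))=O(sb(\ell+1))$ bits. The total is
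$$O\big(s(d+\ell+1)+(\ell+1)^2/(\epsilon^2s)\big).$$
Let $s$ be the least power of two that is at least $\Lambda/(\epsilon\sqrt d)$. Then $\ell+1=O(\Lambda)=O(d)$, and the second bound follows.

For the first bound, take $s=1$ and $b=\lceil20/\epsilon^2\rceil$, keep only the cell bits, and use all complete cells of the window. The mean squared error is at most $5/b$. ∎

The random choices may be reused with period $2N$. Charging for the clock would therefore add only $O(\log N)$ bits.

### 3.3 Lower Bound

Fix a function $\kappa:[-1,1]\to[0,1]$ with
$$\kappa(u)=\kappa(0)+\alpha u+O(u^2),\qquad\alpha>0,$$
and let $k(x,y)=\kappa(\langle x,y\rangle/D)$ on $\{\pm1\}^D$. This covers the angular and bit-sampling kernels and their fixed powers. Set
$$D=\lfloor d^{1.1}\rfloor,\qquad\theta=d^{-0.4},$$
and let $s$ be an even integer with $2\le s\le d^{0.04}$. Asymptotic notation refers to $d\to\infty$ and is uniform in $s$.

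**The hard queries.** Consider $s$ items, written as the columns $x_1,\dots,x_s$ of a matrix $X\in\{\pm1\}^{D\times s}$. The first $t\in[s/2]$ of them will have expired. Define vectors $u_t\in\mathbb R^s$ and a number $J$ by
$$u_{t,i}=\frac1{i-t-\frac12},\qquad J=\sum_{l=1}^{s/2}\frac1{l-\frac12}=\Theta(\log s).$$
By direct comparison and by (F3),
$$\sum_{i>t}u_{t,i}\ge J,\qquad\sum_t|u_{t,i}|\le2J,\qquad\sum_t\|Au_t\|^2\le\pi^2\|A\|_F^2\tag{1}$$
for every matrix $A$ with $s$ columns.

Given a sign $\xi$ and a standard Gaussian vector $g\in\mathbb R^s$, put
$$c_i=\frac1{\sqrt d}\Big(\xi u_{t,i}+\frac{\sqrt{J|u_{t,i}|}}{20}\,g_i\Big).$$
Let $\hat c=c$ if $\|c\|_1\le\theta$, and $\hat c=0$ otherwise. Since $|u_{t,i}|\le2$,
$$\mathbb E\|c\|_1\le s(2+\sqrt J)/\sqrt d=o(\theta),\tag{2}$$
so $\hat c=c$ with probability $1-o(1)$. The query is $q\sim\Pi(X\hat c)$. For now it ranges over the whole cube, and Lemma 3.7 will move it into the universe.

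Call $(X,t,\xi,q)$ *good* if
$$\xi\sum_{i>t}\big(k(x_i,q)-\kappa(0)\big)\ge\frac{\alpha J}{4\sqrt d}.$$
Let $\rho_{X,t,\xi}$ be the density of $q$ given $(X,t,\xi)$, relative to the uniform distribution on the cube. Let $\tilde\rho_{X,t,\xi}$ be this density multiplied by the indicator of being good. Let $\mathcal F$ be the convex hull of the functions $\pm\tilde\rho_{X,t,\xi}$, over all $X\in\{\pm1\}^{D\times s}$, $t$ and $\xi$.

**Lemma 3.3 (The universe).** There is a list $\mathcal U$ of $2^d$ points of $\{\pm1\}^D$ such that:

1. $\Pr_{x\in\mathcal U}[\langle v,x\rangle\ge a]\le e^{-a^2/2}+e^{-d/8}$ for all unit vectors $v$ and all $a\ge0$;
2. for all $\phi\in\mathcal F$, the averages of $|\phi|$ over $\mathcal U$ and over the cube differ by at most $0.01$.

*Proof.* Choose the points independently and uniformly. Since $\sqrt{D/2^d}=o(e^{-d/8})$, Hoeffding's inequality and (F4) give part 1 with probability $1-o(1)$. The class $\mathcal F$ has at most $s2^{sD+1}$ generators, each bounded by $(1+\theta)^D\le e^{d^{0.7}}$. So (F5) gives part 2 with probability $1-o(1)$. ∎

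From now on, the $x_i$ are independent uniform entries of $\mathcal U$, and $t$ and $\xi$ are independent and uniform.

**Lemma 3.4 (The density reveals the sign).** The tuple $(X,t,\xi,q)$ is good with probability at least $0.98$.

*Proof.* By Lemma 3.3(1) and (2), with probability $1-o(1)$ we have $\hat c=c$ and $|\langle x_i,x_j\rangle|\le d^{0.1}\sqrt D$ for all $i\ne j$. Fix such $X$ and $c$, and let $\eta_i=\langle x_i,q\rangle/D$.

The variance of $\eta_i$ is at most $1/D$. Its mean has absolute value at most $\theta$ and lies within $\theta d^{0.1}/\sqrt D$ of $c_i$. Hence
$$\sum_i\mathbb E|\eta_i-c_i|=O(s/\sqrt D)=O(d^{-0.51}),\qquad\sum_i\mathbb E\eta_i^2=O(d^{-0.76}).$$
By Markov's inequality, with probability $1-o(1)$,
$$\sum_{i>t}\big(k(x_i,q)-\kappa(0)\big)=\alpha\sum_{i>t}c_i+o(d^{-1/2}).$$
Given only $t$ and $\xi$, the variable $\xi\sqrt d\sum_{i>t}c_i$ has mean $H=\sum_{i>t}u_{t,i}\ge J$ and variance $JH/400$. By Chebyshev's inequality, it is at least $J/2$ with probability at least $0.99$. ∎

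Let $\lambda=10^{-7}$. In the next three lemmas, $M$ is any random variable with
$$I(X;M)\le\lambda sd.\tag{3}$$
The variables $t,\xi,g$ and the coins used to draw $q$ are independent of $(X,M)$. We show that $M$ is too weak to reveal $\xi$. The first step replaces the data by its conditional mean.

**Lemma 3.5 (Conditioning).** There is a random variable $Z$, consisting of $M$ and some independent noisy observations of $X$, such that $m=\mathbb E[X\mid Z]$ has the following properties.

1. If $q'\sim\Pi(m\hat c)$, the laws of $(Z,t,\xi,q)$ and $(Z,t,\xi,q')$ are at total variation distance $o(1)$.
2. The columns $m_i$ satisfy $\mathbb E\sum_i\min\{\|m_i\|^2,d\}\le17\lambda sd$.

*Proof.* Given $X$ and $M$, let $Y^1,Y^2,\dots$ be independent sign matrices with independent entries and mean $\theta X$. The matrices $\mathbb E[X\mid M,Y^1,\dots,Y^j]$ form a martingale, whose expected squared increments sum to at most $\|X\|_F^2=sD$. So there is a $j<\lceil\sqrt d\rceil$ such that, with
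$$Z=(M,Y^1,\dots,Y^j),\qquad Y=Y^{j+1},\qquad m^+=\mathbb E[X\mid Z,Y],$$
we have
$$\mathbb E\|m^+-m\|_F^2\le sd^{0.6}.\tag{4}$$
By (F2), each noisy matrix has divergence at most $2\theta^2sD$ from the uniform distribution, given $X$. Therefore
$$I(X;Z)\le\lambda sd+2j\theta^2sD\le\lambda sd+O(sd^{0.8}).\tag{5}$$

*Part 1.* Generate $q$ from $\Pi(Y\hat c/\theta)$, which is well defined because $\|\hat c\|_1\le\theta$. The rows of $Y$ are independent given $X$ and $Z$, so this $q$ has the required law $\Pi(X\hat c)$ given $(X,Z,t,\xi,c)$.

Condition on $(Z,t,\xi,c)$. Given $Y$ as well, $q$ is independent of $X$. For each coordinate $a$ it follows that
$$\mathbb E[q_a\mid q_{<a}]=\mathbb E[(X\hat c)_a\mid q_{<a}]=\mathbb E[(m^+\hat c)_a\mid q_{<a}].$$
The chain rule, (F2) and Jensen's inequality now bound the expected divergence of the law of $q$ from $\Pi(m\hat c)$ by
$$2\,\mathbb E\|(m^+-m)\hat c\|^2\le2\theta^2sd^{0.6}=o(1).$$
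Pinsker's inequality gives part 1.

*Part 2.* Condition on $Z$ and fix $i$. Let $K_i$ be the divergence of the conditional law of $x_i$ from its prior law, and let $\delta_i=\mathbb E[\|m_i^+-m_i\|^2\mid Z]$. Write $m_i=av$ with $a\ge0$ and $\|v\|=1$, and let $V$ be the conditional variance of $\langle v,x_i\rangle$.

The variable $\langle v,Y_i\rangle$ has variance at most $\theta^2V+1$, and its covariance with $\langle v,x_i\rangle$ is $\theta V$. It has the same covariance with $\langle v,m_i^+\rangle$. By Cauchy–Schwarz,
$$\delta_i\ge\frac{\theta^2V^2}{\theta^2V+1},\qquad\text{and so}\qquad V\le\theta^{-2}+2\delta_i.$$

Suppose $a^2>8V$. By Chebyshev's inequality, the half-space $\{\langle v,x\rangle\ge a/2\}$ has conditional probability at least $1/2$. By Lemma 3.3(1), its prior probability is at most $2e^{-\min\{a^2,d\}/8}$. Then (F1) gives $\min\{a^2,d\}\le16K_i+17$. Whether or not $a^2>8V$, we conclude that
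$$\min\{a^2,d\}\le16K_i+17+8\theta^{-2}+16\delta_i.$$
Sum over $i$ and take expectations. The $x_i$ are independent, so $\sum_i\mathbb EK_i\le I(X;Z)$. By (4) and (5), the total is at most $16\lambda sd+O(sd^{0.8})$. ∎

**Lemma 3.6 (The memory hides the sign).** The laws of $(M,t,q)$ given $\xi=1$ and given $\xi=-1$ are at total variation distance at most $0.1$.

*Proof.* By Lemma 3.5(1), it suffices to bound the corresponding distance for $(Z,t,q')$ by $0.07$. The pair $(Z,t)$ is independent of $\xi$, so we fix it and average afterwards. Let $S=\{i:\|m_i\|^2>d\}$, and let $m'$ be $m$ with the columns in $S$ set to zero. Put
$$\Phi=\frac{|S|}s+\frac{\|m'\|_F^2}{sd}.$$
Lemma 3.5(2) says that $\mathbb E\Phi\le17\lambda$.

Let $c^+$ and $c^-$ be the vector $c$ for the two signs, formed with the same $g$. Let $c^0$ agree with $c^+$ on $S$ and with $c^-$ elsewhere. Note that (2) holds for $c^0$ too.

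The Gaussian vectors $c^-$ and $c^0$ have the same covariance, and their divergence is $800\sum_{i\in S}|u_{t,i}|/J$. The resulting laws of $q'$ are thus at distance at most
$$20\Big(\sum_{i\in S}|u_{t,i}|/J\Big)^{1/2}.$$
By (1) and Jensen's inequality, the average of this over $t\in[s/2]$ is at most $40\sqrt{|S|/s}$.

To compare $c^0$ with $c^+$, fix $g$. Except with probability $o(1)$, both vectors have $\ell_1$ norm at most $\theta$. Then (F2) and Pinsker's inequality give
$$\mathrm{TV}\big(\Pi(mc^+),\Pi(mc^0)\big)\le\|m(c^+-c^0)\|=\frac{2\|m'u_t\|}{\sqrt d}.$$
By (1), the average of this over $t$ is at most $2\sqrt2\,\pi\|m'\|_F/\sqrt{sd}$.

Altogether, the distance is at most $49\,\mathbb E\sqrt\Phi+o(1)\le49\sqrt{17\lambda}+o(1)<0.07$. ∎

**Lemma 3.7 (Queries from the universe).** No function $\beta(M,t,q)\in\{\pm1\}$ satisfies $\Pr[\beta(M,t,q)=\xi\mid X]\ge0.99$ for every good tuple with $x_1,\dots,x_s,q\in\mathcal U$.

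*Proof.* Suppose that $\beta$ does. Let $q$ now be an independent uniform entry of $\mathcal U$, and put
$$\Gamma=\mathbb E\big[\xi\,\tilde\rho_{X,t,\xi}(q)\,\beta(M,t,q)\big].$$
By the assumption on $\beta$ and Lemmas 3.3(2) and 3.4, we have $\Gamma\ge0.98\,(0.98-0.01)>0.9$.

On the other hand, the function $\phi_{M,t}=\mathbb E[\xi\tilde\rho_{X,t,\xi}\mid M,t]$ belongs to $\mathcal F$. Hence
$$\Gamma\le\mathbb E_{M,t}\,\mathbb E_{\mathcal U}|\phi_{M,t}|\le\mathbb E_{M,t}\,\mathbb E_{\rm cube}|\phi_{M,t}|+0.01.$$
By Lemma 3.4, replacing $\tilde\rho$ by $\rho$ changes the last expectation by at most $0.02$. After this replacement it is exactly the total variation distance in Lemma 3.6. So $\Gamma\le0.13$, a contradiction. ∎

We now place many independent copies of this instance along one window.

**Theorem 3.8 (Space lower bound).** Fix $\kappa$ as above. For all large $d$, all sufficiently small $\epsilon$ and all $N\ge1/\epsilon$, there is a universe of at most $2^d$ sign vectors, of dimension at most $d^{1.1}$, on which Problem 1.1 requires
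$$\Omega\Big(\min\Big\{\frac1{\epsilon^2},\ \frac{\sqrt d}\epsilon\min\{\Lambda,\log d\}\Big\}\Big)\text{ bits}.$$

*Proof.* Let $A=\alpha/(20\epsilon\sqrt d)$, and suppose first that $A\ge2$. Let $s$ be the largest even integer not exceeding $\min\{A,d^{0.04}\}$, and let $G=\lfloor AJ/s\rfloor$. Then
$$J=\Omega(\min\{\Lambda,\log d\}),\qquad AJ/2\le Gs\le AJ\le N.$$
Take $\mathcal U$ from Lemma 3.3, and consider a $B$-bit algorithm with failure probability $0.005$.

Draw $G$ independent groups $X^1,\dots,X^G$ of $s$ items each. Feed the $Gs$ items in order, each as a block of $w=\lfloor N/(Gs)\rfloor$ copies. Pad the stream to length $N$ with a fixed item of $\mathcal U$. Let $M$ consist of the resulting memory state and the random string. The random string is independent of the data, so (F1) gives a group $\gamma$ with $I(X^\gamma;M)\le B/G$.

Given $M$, $t$ and $q$, continue the stream with padding items. Query $q$ once when $(\gamma-1)s+t$ blocks have expired, and again when $\gamma s$ blocks have expired. The contribution of the padding is known. With probability at least $0.99$, the difference of the two answers therefore determines $\sum_{i>t}k(x_i^\gamma,q)$ to within
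$$\frac{2\epsilon N}w\le4\epsilon Gs\le\frac{\alpha J}{5\sqrt d}.$$
This reveals $\xi$ on every good tuple. By Lemma 3.7, condition (3) must fail for $X^\gamma$. Hence
$$B\ge\lambda Gsd=\Omega(J\sqrt d/\epsilon).$$

If $A<2$, apply the case just proved with $d'=\lfloor(\alpha/(40\epsilon))^2\rfloor\le d$ in place of $d$. This $d'$ is large because $\epsilon$ is small, and we obtain $\Omega(\epsilon^{-2})$. ∎

**Remark (Consequences for [DDB25]).** The sliding-window theorem in [DDB25, §4] uses $O((\max_iX_i/\mathbf K)^2)$ rows at constant failure probability. In their notation, $X_i\le N$ is a bucket count and $\mathbf K$ is the unnormalized density.

Consider the two-valued hash that is constant with probability $1/2$ and otherwise samples a bit. Its kernel is $\kappa(u)=(3+u)/4\ge1/2$, so their stated space bound becomes $O(\epsilon^{-1}\log^2N)$. For $N=\lceil1/\epsilon\rceil$ and $d\ge\epsilon^{-2}$, Theorem 3.8 requires $\Omega(\epsilon^{-2})$ bits. That theorem therefore cannot hold as stated. Its proof applies Hoeffding's inequality with ranges that depend on the random counts. With the $O(\epsilon^{-2})$ rows prescribed by [CS20], the sketch is correct at constant density and uses $O(\epsilon^{-3}\log^2N)$ bits.

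### 3.4 Extension to Very Small Error

The factor in Theorem 3.8 stops growing at $\log d$. A simpler construction shows that the true cost keeps growing. It follows the one-way lower bound for comparing integers [MNSW98].

**Theorem 3.9.** For large $d$, $2^{-d/4}\le\epsilon\le d^{-1/2}$ and $N\ge1/\epsilon$, Problem 1.1 requires $\Omega(\sqrt{d\Lambda}/\epsilon)$ bits for the angular kernel on some universe of size at most $2^d$.

*Proof.* Let $A=1/(169\epsilon^2d)$. By Theorem 3.8, we may assume that $A$ exceeds a large constant. Let $s$ be the largest power of two with $s^2/\log_2s\le A$, and let $p=\lfloor(d-1)/\log_2s\rfloor$. Then $s=\Theta(\sqrt{A\log A})$, $\log_2s\le d/2$ and $s\sqrt p\le1/(13\epsilon)$.

The universe consists of the basis vectors $e_{a,v}$ of $\mathbb R^{[p]\times[s]}$ and all vectors $p^{-1/2}\sum_ae_{a,v_a}$. Its size is at most $2s^p\le2^d$. Choose independent uniform permutations $\sigma_1,\dots,\sigma_p$ of $[s]$. Block $i$ of the stream consists of $w=\lfloor N/s\rfloor$ copies of $p^{-1/2}\sum_ae_{a,\sigma_a^{-1}(i)}$. Pad the stream and define $M$ as before.

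After $t$ blocks have expired, the density at $e_{a,v}$ equals a known number plus
$$\frac wN\cdot\frac{\arcsin(p^{-1/2})}\pi\cdot\mathbf 1[\sigma_a(v)>t].$$
The coefficient is at least $1/(2\pi s\sqrt p)>2\epsilon$. Thus $M$ decides each comparison $\sigma_a(v)>t$ with probability at least $2/3$.

Given the leading bits of $\sigma_a(v)-1$, the next bit is one such comparison. By Fano's inequality and the chain rule, $\sigma_a(v)$ has at most $0.92\log_2s$ bits of entropy given $M$. The memory is therefore at least
$$p\big(\log_2s!-0.92\,s\log_2s\big)=\Omega(sd)=\Omega(\sqrt{d\Lambda}/\epsilon).\qquad∎$$

### 3.5 Extension to Relative Error

The guarantee sought in [DDB25] is multiplicative. Our bounds transfer to it once the density has a lower threshold.

**Corollary 3.10.** Fix $C>1$, and suppose that $\mu\le1/2$, $\epsilon\le d^{-1/2-1/C}$ and $\epsilon\mu\ge d^{-C}$. Require a $(1\pm\epsilon)$-approximation at all queries of density at least $\mu$. Then the optimal sliding-window memory, in the worst case over kernels and $N$, is
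$$\Theta\big(\sqrt d\,\log d/(\epsilon\mu)\big).$$

*Proof.* For the upper bound, apply Theorem 3.2 with additive error $\epsilon\mu$.

For the lower bound, take the instance of Theorem 3.8 with $\lfloor d/2\rfloor$-bit items and $\kappa(u)=(3+u)/4$. Make $n=\lfloor1/(2\mu)\rfloor$ labeled copies of the universe, and include the label in every hash value. Interleave $n$ independent hard streams in round-robin order, with a window $n$ times as long.

The density at a labeled query is $1/n$ times its density in its own stream. It is therefore at least $1/(2n)\ge\mu$, and a relative estimate gives additive error $\epsilon$ in that stream. The proof of Theorem 3.8 now applies with $nG$ independent groups in place of $G$. ∎

## 4 Insertion-Only Approximate Kernel Density Estimation

It remains to show that the logarithm is caused by expiry. Without expiry, a telescoping sum in the style of multilevel Monte Carlo [Gil08] removes it.

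### 4.1 The Algorithm

Let $\epsilon\le d^{-1/2}$. Let $s$ be the least power of two that is at least $1/(\epsilon\sqrt d)$, and let $L=\lceil60/(\epsilon^2s)\rceil$. Put $n_l=s4^l$, and let $l^*$ be least with $n_{l^*}\ge20/\epsilon^2$.

At each level $0\le l\le l^*$, cut the stream into $n_l$ equal blocks and independently sample one item from each. Let $a_l(q)$ be the density of this sample at $q$.

**Algorithm 2.** *Updates:* Store the level-0 sample. For each $l<l^*$, keep $L_l=\lceil L/2^l\rceil$ counters, each with its own sign hash. Counter $r$ tracks
$$C_{l,r}=\sum_{y\text{ sampled at level }l+1}f_{l,r}(y)\;-\;4\sum_{z\text{ sampled at level }l}f_{l,r}(z).$$
It is updated in batches of $B_l=\max\{s/2^l,1\}$ level-$l$ blocks.

- If $B_l>1$, buffer the $5B_l$ samples of the batch. Round each counter's increment, independently and without bias, to an adjacent multiple of $\Delta_l=\lceil\sqrt{B_l}\rceil$.
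- If $B_l=1$, then $\Delta_l=1$. Add the terms as they arrive, with no buffer.

Write $\tilde C_{l,r}$ for the resulting value, and store $\tilde C_{l,r}/\Delta_l$ in a self-delimiting binary code.

*Query processing:* Return
$$a_0(q)+\sum_{l<l^*}\frac1{4n_lL_l}\sum_r\tilde C_{l,r}f_{l,r}(q).$$

### 4.2 Correctness

**Theorem 4.1.** For $\epsilon\le d^{-1/2}$ and every LSH kernel, Problem 1.2 can be solved with $O(\sqrt d/\epsilon)$ bits.

*Proof.* Given its sign hash, a counter has independent, mean-zero batch increments. Sampling contributes variance at most $20n_l$ and rounding at most $n_l$. Hence $\mathbb E\tilde C_{l,r}^2\le21n_l$.

Given the samples, the terms $\tilde C_{l,r}f_{l,r}(q)$ are independent with means $4n_l(a_{l+1}(q)-a_l(q))$. The conditional mean of the output is thus $a_{l^*}(q)$. Its mean squared error is at most
$$\frac1{n_{l^*}}+\sum_l\frac{21}{16n_lL_l}\le\frac1{n_{l^*}}+\frac3{sL}\le\frac{\epsilon^2}{10}.$$

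The stored sample and the buffers use $O(sd\sum_l2^{-l})=O(sd)$ bits. Since $n_l/B_l\le8^l$, Doob's inequality shows that the maximum of $(\tilde C_{l,r}/\Delta_l)^2$ over time has expectation $O(8^l)$. The expected peak length of all counters is therefore
$$O\Big(\sum_{l<l^*}L_l(l+1)\Big)=O(L),$$
where we used $l^*=O(\log(2L))$. Abort if this length exceeds a large constant times $L$, which happens with probability at most $0.1$. The algorithm succeeds with probability at least $0.8$ and uses $O(sd+L)=O(\sqrt d/\epsilon)$ bits. ∎

### 4.3 Lower Bound

The matching bound is a form of the indexed Gap-Hamming argument (compare [AC+16]). We include it for completeness.

**Theorem 4.2.** For large $d$, $2^{-d/4}\le\epsilon\le d^{-1/2}$ and $N\ge1/\epsilon$, we have $\mathrm{INS}=\Omega(\sqrt d/\epsilon)$.

*Proof.* Let $n=\min\{\lfloor d/2\rfloor,\lfloor(80\epsilon)^{-2}\rfloor\}=\Theta(d)$ and $G=\lfloor1/(80\epsilon\sqrt n)\rfloor\ge1$. On the universe $[G]\times\{\pm1\}^n$, hash $(\gamma,x)$ to $(\gamma,x_a)$ for a random coordinate $a$. Insert $\lfloor N/G\rfloor$ copies of each $(\gamma,x^\gamma)$, where the $x^\gamma$ are independent and uniform. Pad the stream and define $M$ as before, with failure probability $0.01$.

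The query $(\gamma,q)$ estimates $\langle x^\gamma,q\rangle$ to within $4\epsilon Gn\le\sqrt n/20$. Let $\beta(M,q)$ be the sign of this estimate. For uniform $q$, Khintchine's inequality gives
$$\mathbb E[\beta\,\langle x^\gamma,q\rangle]\ge0.98\sqrt{n/2}-0.1\sqrt n\ge\sqrt n/2.$$
Bessel's inequality gives $\|\mathbb E_q[\beta q]\|\le1$, so $\mathbb E\|\mathbb E[x^\gamma\mid M]\|\ge\sqrt n/2$. Applying Pinsker's inequality to each coordinate yields
$$I(x^\gamma;M)\ge\tfrac12\,\mathbb E\|\mathbb E[x^\gamma\mid M]\|^2\ge n/8.$$
By (F1), the memory is $\Omega(Gn)=\Omega(\sqrt d/\epsilon)$. ∎

## 5 Conclusion

For every inverse-polynomial error, we determined the optimal memory of sliding-window A-KDE over LSH kernels up to a constant factor. Below error $d^{-1/2}$, expiry multiplies the memory by $\Theta(\log(2+1/(\epsilon^2d)))$. Exponential histograms can be dispensed with, but no sketch that handles every LSH kernel can avoid this factor.

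Two questions remain. For superpolynomially small $\epsilon\ge2^{-d/4}$, the factor lies between $\log d+\sqrt\Lambda$ and $\Lambda$, up to constants, and we do not know its order. Also, the universe in Theorem 3.8 is a random subset of a cube of dimension about $d^{1.1}$. We do not know whether the logarithm is needed for the angular kernel on the full cube $\{\pm1\}^d$.
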